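\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\def\>{\rangle}
\def\<{\langle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\worst}{{\operatorname{worst}}}
\newcommand{\choi}{{\operatorname{Choi}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Elementary error bounds for covariant codes\\ from random unitaries with $U(1)$ and $SU(d)$ symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

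\begin{abstract}
A continuous symmetry limits how well a quantum code can correct erasures. Kong and Liu studied codes generated by Haar-random symmetric unitaries on $n$ sites and obtained error bounds of the optimal order $1/n$. Here we give a short proof of their bounds, which treats the Choi and worst-case errors together and needs neither a decoupling theorem nor a series expansion of the fidelity. Its two tools are Bessel's inequality and a $\chi^2$ bound on the Bures distance. For $U(1)$ symmetry at a fixed charge density in $(0,1)$, we recover their constants and extend the range to $k$ logical qubits and $t$ erasures with $k+t=o(n)$. For $SU(d)$ symmetry, with $d$ fixed, one logical qudit and one erasure, we recover the bound $\sqrt{d^2-1}/(2n)+O(n^{-2})$ on the quantity they analyze, for every ancilla diagram $\lambda$ with $n-\lambda_1=\Omega(n)$. This quantity is the error of a decoder that holds the purification of the ancilla. For a decoder without it, we show that among these diagrams the bound holds if and only if $\lambda_1-\lambda_d=O(\sqrt n)$, which corrects the original statement. All bounds hold both in expectation and with probability $1-e^{-\Omega(n)}$.
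\end{abstract}

\maketitle

\section{Introduction}

Quantum error correction protects information by spreading it over many subsystems, so that a few of them reveal nothing about it~\cite{shor}. A conservation law works against this, because the logical value of a conserved charge must show up in the local charges. Codes whose encoder commutes with a symmetry are called \emph{covariant}, and they appear in fault tolerance, in the theory of reference frames and in holography~\cite{eastin,hayden,faist}. By the Eastin--Knill theorem~\cite{eastin}, a finite-dimensional code with a nontrivial continuous transversal symmetry cannot correct every single-site erasure exactly. Quantitative versions~\cite{faist,woods,kubica,zhou} show that the error is at least of order $1/n$ for $n$ sites with bounded charges.

Kong and Liu~\cite{kongliu} addressed the achievability of this limit. They append an ancilla to the logical system and apply a Haar-random unitary that commutes with $U(1)$ or $SU(d)$. Their main result consists of four bounds, on the Choi and worst-case errors for each group (Secs.~III\,B and IV\,C of the arXiv version). The proof splits the state seen by the environment into its average and a fluctuation. The fluctuation is controlled by the partial decoupling theorem~\cite{wakakuwa} and estimates of conditional min-entropies. The average is handled by second-order expansions of hypergeometric sums and of a matrix square root, and the worst case for $U(1)$ uses a further criterion from Ref.~\cite{faist}.

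Several later works avoid the partial decoupling theorem by computing moments directly. Li \emph{et al.}~\cite{li} bound the $SU(d)$ Choi error for a pure invariant ancilla and a constant number of logical qudits. Elovenkova, Hu and Yelin~\cite{elovenkova} bound the worst-case error of random isometric $SU(d)$ codes with $n\equiv1\pmod d$, for a fixed number of erasures. Sheng~\cite{sheng} treats one logical qubit at half filling in trace distance, allowing extensive erasure. Each of these concerns one symmetry and a special choice of ancilla.

In this work we keep the split into average and fluctuation, and give a short argument for each part that serves both groups and both errors. The fluctuation is small by Bessel's inequality: a random matrix element has exponentially many identically distributed copies, whose squares sum to at most one. The average is handled by a single inequality for the Bures distance. For $U(1)$ we apply it to two coins, after revealing the erased bits one at a time. For $SU(d)$ we apply it to an arbitrary input, and the constant $d^2-1$ comes from a one-line trace. We take as known only the complementary channel formula~\cite{beny}, textbook properties of the fidelity, and Schur--Weyl duality with the Pieri rule.

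The $U(1)$ bounds are obtained in full, with weaker hypotheses and smaller remainders (Thm.~\ref{thm:u1}). The $SU(d)$ bounds need a qualification. The ancilla there is mixed, and the complementary channel used in Ref.~\cite{kongliu} omits its purification. The quantity bounded there is therefore the error of a decoder that holds the purification. We prove that bound under the original hypothesis $n-\lambda_1=\Omega(n)$ on the Young diagram $\lambda$ of the ancilla. For a decoder acting on the surviving qudits alone, the bound as stated is false for some of these $\lambda$. We prove it when $\lambda_1-\lambda_d=O(\sqrt n)$ (Thm.~\ref{thm:sud}) and disprove it otherwise (Prop.~\ref{prop:converse}).

Sec.~\ref{sec:pre} fixes the setting and proves the two lemmas. Secs.~\ref{sec:u1} and~\ref{sec:sud} treat $U(1)$ and $SU(d)$, and Sec.~\ref{sec:disc} comments on designs and open questions. The Appendix proves the lower bound, which is not used for any upper bound.

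\section{Preliminaries}
\label{sec:pre}

\subsection{Code errors and complementary channels}

We use the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, the purified distance $P=\sqrt{1-F^2}$ and the Bures distance $B=\sqrt{2-2F}$. Both $P$ and $B$ are metrics that contract under channels, $B^2$ is jointly convex, and~\cite{watrous,tomamichel}
\begin{equation}\label{eq:dist}
P=B\sqrt{1-B^2/4}\le B,\qquad B(\rho,\sigma)^2\le\|\rho-\sigma\|_1 .
\end{equation}

Let $\cM$ be encoding followed by noise, acting on a logical system $L$. Throughout, $\psi=|\psi\>\<\psi|$ is a pure state of a reference $R\cong L$ together with $L$, its marginal on $R$ is $\psi^R$, and $\phi$ is the maximally entangled state. Channels act trivially on $R$. The Choi and worst-case errors are
\begin{align}
\epsilon_\choi&=\min_\cD P\big(\phi,\cD\circ\cM(\phi)\big),\\
\epsilon_\worst&=\min_\cD\max_\psi P\big(\psi,\cD\circ\cM(\psi)\big),
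\end{align}
where $\cD$ ranges over decoding channels. Clearly $\epsilon_\choi\le\epsilon_\worst$.

Dilate $\cM$ to an isometry, and let $\cC$ be the channel that outputs everything the decoder does not receive. B\'eny and Oreshkov~\cite{beny} showed that
\begin{equation}\label{eq:bo}
\begin{aligned}
\epsilon_\choi&=\min_\zeta P\big(\cC(\phi),\phi^R\otimes\zeta\big),\\
\epsilon_\worst&=\min_\zeta\max_\psi P\big(\cC(\psi),\psi^R\otimes\zeta\big),
\end{aligned}
\end{equation}
where $\zeta$ ranges over states of the output system of $\cC$.

\subsection{Random symmetric unitaries}

Let $G=U(1)$ or $SU(d)$ act in the same way on each of $n$ qudits, and decompose
\begin{equation}
S=(\C^d)^{\otimes n}=\bigoplus_j\cL_j\otimes\cR_j ,
\end{equation}
where the $\cL_j$ are inequivalent irreducible representations with multiplicities $r_j=\dim\cR_j$. A unitary is \emph{symmetric} if it commutes with $G$, that is, if $V=\bigoplus_jI\otimes V_j$. We draw $V$ from the Haar measure on this group, so its law is unchanged on multiplying by a fixed symmetric unitary on either side.\footnote{For $SU(d)$, Ref.~\cite{kongliu} draws $V_j$ from $SU(r_j)$ rather than $U(r_j)$. This makes no difference. Our bounds depend only on moments of degree at most two in each of $V_j$ and $\overline{V_j}$, for blocks with $r_j\ge3$, and these agree for the two groups.} Permutations of the qudits are symmetric. We may therefore assume that the erased qudits are the first $t$, and we write $\Tr_{n-t}$ for the trace over the others.

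We say that a bound on an error holds \emph{typically} if it holds for the expectation over $V$, and also for the error itself with probability $1-e^{-\Omega(n)}$. Implied constants may depend on $d$, on the charge density, and on the constants in the hypotheses.

\subsection{A bound on the Bures distance}

The first lemma is a version of the standard comparison between Hellinger and $\chi^2$ distances. The passage to two eigenbases is due to Nussbaum and Szko{\l}a~\cite{ns}; see also Ref.~\cite{flammia}.

\begin{lemma}\label{lem:bures}
If $\mu$ is positive definite and the states $\rho,\sigma$ satisfy $\rho,\sigma\ge\mu$, then
\begin{equation}
B(\rho,\sigma)^2\le\tfrac14\Tr\big[(\rho-\sigma)^2\mu^{-1}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $(x_i,e_i)$ and $(y_j,f_j)$ be the eigenvalues and eigenvectors of $\rho$ and $\sigma$. We have $F\ge\Tr\sqrt\rho\sqrt\sigma$, and $(\sqrt x+\sqrt y)^2(x^{-1}+y^{-1})\ge8$ by the AM--GM inequality. Hence
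\begin{align}
B^2&\le\sum_{i,j}|\<e_i|f_j\>|^2\big(\sqrt{x_i}-\sqrt{y_j}\big)^2\nonumber\\
&\le\frac18\sum_{i,j}|\<e_i|f_j\>|^2(x_i-y_j)^2\big(x_i^{-1}+y_j^{-1}\big)\nonumber\\
&=\frac18\Tr\big[(\rho-\sigma)^2(\rho^{-1}+\sigma^{-1})\big].
\end{align}
Finally, $\rho^{-1},\sigma^{-1}\le\mu^{-1}$.
\end{proof}

\subsection{Concentration from Bessel's inequality}

The second lemma is a form of canonical typicality~\cite{psw}. It holds for all inputs at once, so the worst case needs no separate argument.

\begin{lemma}\label{lem:conc}
Let $\cK\subseteq S$ be a $G$-invariant subspace, and suppose $r_j\ge r\ge2$ for every $\cL_j$ that occurs in $\cK$. There is a function $\delta=\delta(V)\ge0$ with
\begin{equation}
\E\,\delta^2\le\frac{2d^{2t}\dim\cK}{\sqrt{r-1}}
\end{equation}
such that the following holds. For every system $Q$ and every state $\Psi$ on $Q\otimes\cK$, the state $\Psi_V=\Tr_{n-t}[V\Psi V^\dagger]$ satisfies $B(\Psi_V,\E\Psi_V)\le\delta$.
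\end{lemma}

\begin{proof}
Write $\cK=\bigoplus_j\cL_j\otimes\cK_j$. Orthonormal bases of the factors give a basis of $\cK$ consisting of product vectors. Let $O$ be an operator on $S$ with $\|O\|_\infty\le1$, and put $A=V^\dagger OV$. We claim that every matrix element $\<e,p|A|f,q\>$ in this basis has standard deviation at most $2/\sqrt{r-1}$.

First let $p\in\cR_j$ and $q\in\cR_{j'}$ be any orthogonal unit vectors with $r_j\ge r$, where orthogonality is automatic if $j\ne j'$. Choose $r-1$ orthonormal vectors $u\in\cR_j$ orthogonal to $q$. For each $u$, some symmetric unitary sends $|e,p\>$ to $|e,u\>$ and fixes $|f,q\>$. So each $\<e,u|A|f,q\>$ has the same law as $\<e,p|A|f,q\>$. By Bessel's inequality their squared moduli sum to at most $1$, and therefore
\begin{equation}\label{eq:bessel}
\E\,|\<e,p|A|f,q\>|^2\le\frac1{r-1}.
\end{equation}

Now let $p=q\in\cR_j$, and abbreviate $A_{uv}=\<e,u|A|f,v\>$. Extend $p$ to an orthonormal basis $\{u\}$ of $\cR_j$. The normalized trace $c=r_j^{-1}\sum_uA_{uu}$ does not depend on $V$. For $u\ne p$, the orthogonal vectors $|\pm\>=(|p\>\pm|u\>)/\sqrt2$ satisfy
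\begin{equation}
A_{pp}-A_{uu}=A_{+-}+A_{-+}.
\end{equation}
By Eq.~\eqref{eq:bessel}, this has $L^2$ norm at most $2/\sqrt{r-1}$. Averaging over $u$ gives the same bound for $A_{pp}-c$, which proves the claim.

Let $\Pi$ project onto $\cK$ and put $Y=\Pi(A-\E A)\Pi$. By the claim, its Hilbert--Schmidt norm obeys $\E\|Y\|_2\le2\dim\cK/\sqrt{r-1}$. Let $Y_{zz'}$ be this operator for $O=|z'\>\<z|\otimes I$, where $z,z'$ run over the basis states of the erased qudits. Then
\begin{equation}
\Psi_V-\E\Psi_V=\sum_{z,z'}\Tr_S[Y_{zz'}\Psi]\otimes|z\>\<z'|,
\end{equation}
and each term has trace norm at most $\|Y_{zz'}\|_2$. By Eq.~\eqref{eq:dist}, we may take $\delta^2=\sum_{z,z'}\|Y_{zz'}\|_2$.
\end{proof}

In our applications, $\cK$ is the logical space tensored with the support of the ancilla, and we will check that $\E\delta^2=e^{-\Omega(n)}$. Then $\E\delta=e^{-\Omega(n)}$, and Markov's inequality gives $\Pr[\delta>n^{-2}]=e^{-\Omega(n)}$. Put $\bar\cC=\E\,\cC$. Eq.~\eqref{eq:bo} and the triangle inequality show that, for any fixed $\zeta$, typically
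\begin{equation}\label{eq:reduce}
\begin{aligned}
\epsilon_\choi&\le B\big(\bar\cC(\phi),\phi^R\otimes\zeta\big)+n^{-2},\\
\epsilon_\worst&\le\max_\psi B\big(\bar\cC(\psi),\psi^R\otimes\zeta\big)+n^{-2}.
\end{aligned}
\end{equation}
It remains to study the average channel $\bar\cC$.

\section{$U(1)$ symmetry}
\label{sec:u1}

\subsection{The codes}

Here $d=2$ and the charge is the Hamming weight. The spaces $\cL_m$ are one-dimensional, and $\cR_m$ is the sector of weight $m$.

\begin{defi}[\cite{kongliu}]
Fix a state $|\chi\>$ of $n-k$ qubits with weight $\alpha$. The $(n,k;\alpha)$-$U(1)$ random code maps a $k$-qubit state $|\varphi\>$ to $V|\varphi,\chi\>$.
\end{defi}

The code is covariant, since $|\chi\>$ has a definite charge and $V$ conserves charge.

\subsection{Performance}

\begin{theo}\label{thm:u1}
Let $\alpha=an$ with $a\in(0,1)$ fixed, and let $k,t\ge1$ satisfy $k+t=o(n)$. Against the erasure of $t$ given qubits, the $(n,k;\alpha)$-$U(1)$ random code typically satisfies
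\begin{align}
\epsilon_\choi&\le\frac{\sqrt{kt}}{4n\sqrt{a(1-a)}}\left(1+O\!\left(\frac{k+t}{n}\right)\right),\\
\epsilon_\worst&\le\frac{k\sqrt{t}}{4n\sqrt{a(1-a)}}\left(1+O\!\left(\frac{k+t}{n}\right)\right).
\end{align}
\end{theo}

\begin{proof}
The vectors $|x,\chi\>$ with $x\in\{0,1\}^k$ span an invariant subspace $\cK$ of dimension $2^k$. Their weights $m$ lie in $[\alpha,\alpha+k]$, so $r_m=\binom nm\ge2^{\min\{m,n-m\}}=e^{\Omega(n)}$. Thus $\E\delta^2=e^{-\Omega(n)}$ in Lemma~\ref{lem:conc}, and Eq.~\eqref{eq:reduce} applies.

The reflection $I-2|x,\chi\>\<x,\chi|$ is symmetric, so $\bar\cC(|x\>\<x'|)=0$ for $x\ne x'$. Also, $V|x,\chi\>$ is on average maximally mixed in its sector. Hence $\bar\cC(|x\>\<x|)=\sigma_{\alpha+|x|}$, where $\sigma_m$ is the distribution of the first $t$ bits of a uniformly random string of weight $m$.

Reveal these bits one at a time. After $s<t$ bits, of which $i$ are ones, the next bit has the distribution
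\begin{equation}\label{eq:urn}
\frac1{n-s}\diag(n-s-m+i,\;m-i).
\end{equation}
Put $\beta_0=n-\alpha-k-t$ and $\beta_1=\alpha-t$, which are positive for large $n$. For every real $m\in[\alpha,\alpha+k]$, Eq.~\eqref{eq:urn} dominates $\mu=\diag(\beta_0,\beta_1)/(n-s)$, and we use it to define $\sigma_m$ for noninteger $m$ as well.

Consider two values $m,m'$ and a common history. By Lemma~\ref{lem:bures} and $\beta_0+\beta_1\le n-s$, the two distributions of the next bit satisfy
\begin{equation}
B^2\le\frac{(m-m')^2}{4(n-s)}\left(\frac1{\beta_0}+\frac1{\beta_1}\right)\le\frac{(m-m')^2}{4\beta_0\beta_1}=:\eta .
\end{equation}
Let $F_s$ be the fidelity between the two distributions of the first $s$ bits. Summing over the last bit gives the usual chain rule, $F_{s+1}\ge(1-\eta/2)F_s\ge F_s-\eta/2$. Therefore $B(\sigma_m,\sigma_{m'})^2\le t\eta$.

Take $\zeta=\sigma_{\alpha+k/2}$, and write $|\psi\>=\sum_x\sqrt{w_x}\,|\psi_x\>|x\>$ with unit vectors $|\psi_x\>$. Then $\bar\cC(\psi)=\sum_xw_x\psi_x\otimes\sigma_{\alpha+|x|}$ and $\psi^R=\sum_xw_x\psi_x$. By joint convexity,
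\begin{equation}\label{eq:u1main}
B\big(\bar\cC(\psi),\psi^R\otimes\zeta\big)^2\le\frac{t}{4\beta_0\beta_1}\sum_xw_x\Big(|x|-\frac k2\Big)^2 .
\end{equation}
The sum is at most $k^2/4$. For $\psi=\phi$ it is the binomial variance $k/4$. Since $\beta_0\beta_1=n^2a(1-a)\big(1-O((k+t)/n)\big)$, both bounds follow from Eq.~\eqref{eq:reduce}.
\end{proof}

\subsection{Comparison with earlier bounds}

Ref.~\cite{kongliu} has the same leading terms. Its relative remainders are $O(k^2t^2/n)$ for the Choi error and $O(kt^2/n)$ for the worst-case error, and each is assumed to tend to zero. Since $k+t\le2kt^2$, Thm.~\ref{thm:u1} implies both statements.

A union bound over the $\binom nt=e^{o(n)}$ erased sets shows that the bounds hold for all of them simultaneously, and hence for a random erased set known to the decoder. For $t=1$ and $a=1/2$, the worst-case bound then matches the lower bound $k/(2n)$ of Ref.~\cite{faist} to leading order.

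\section{$SU(d)$ symmetry}
\label{sec:sud}

\subsection{The codes and the two decoders}

Fix $d\ge2$. By Schur--Weyl duality, the sectors are labeled by Young diagrams $\lambda=(\lambda_1,\dots,\lambda_d)$, in which empty rows are allowed. The multiplicity $r_\lambda$ counts the standard tableaux of shape $\lambda$, and $\dim\cL_\lambda$ counts the semistandard ones with entries in $\{1,\dots,d\}$. The Pieri rule states that $\C^d\otimes\cL_\lambda$ is the direct sum of the $\cL_{\lambda'}$ with $\lambda'$ obtained by adding one box to $\lambda$~\cite{fulton}.

\begin{defi}[\cite{kongliu}]
Let $\lambda$ have $n-1$ boxes. Let $\cA\subseteq(\C^d)^{\otimes(n-1)}$ be an invariant subspace isomorphic to $\cL_\lambda$, and let $\rho_\lambda$ be the maximally mixed state on $\cA$. The $(n;\lambda)$-$SU(d)$ random code maps a one-qudit state $\rho$ to $V(\rho\otimes\rho_\lambda)V^\dagger$.
\end{defi}

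The code is covariant because $\rho_\lambda$ is invariant. Any two choices of $\cA$ are related by a symmetric unitary, so they give the same random code.

Let $l=\dim\cL_\lambda$, and let $M$ be an $l$-dimensional system that purifies $\rho_\lambda$. When $l>1$, it matters who holds $M$. We write $\epsilon^M$ for the errors when the decoder holds $M$, which makes the code entanglement assisted (compare Ref.~\cite{niwa}). For one erasure, the complementary channel is then
\begin{equation}\label{eq:assisted}
\cC(\rho)=\Tr_{n-1}\big[V(\rho\otimes\rho_\lambda)V^\dagger\big],
\end{equation}
and this is the channel analyzed in Ref.~\cite{kongliu}. We write $\epsilon$ for the errors when the decoder holds only the $n-1$ surviving qudits. In that case $\cC$ outputs $M$ as well as the erased qudit.

\subsection{Performance}

\begin{theo}\label{thm:sud}
Suppose $n-\lambda_1=\Omega(n)$, and put $g=\lambda_1-\lambda_d$. Against the erasure of one given qudit, the $(n;\lambda)$-$SU(d)$ random code has the following properties.

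(i) Typically,
\begin{equation}\label{eq:sud}
\epsilon^M_\choi\le\epsilon^M_\worst\le\frac{\sqrt{d^2-1}}{2n}+O(n^{-2}).
\end{equation}

(ii) If $\lambda_d=\Omega(n)$, then typically
\begin{equation}
\epsilon_\choi\le\epsilon_\worst\le\frac{\sqrt{d^2-1}}{2n}+O\!\left(\frac1{n^2}+\frac{g^2}{n^3}\right).
\end{equation}
In particular, Eq.~\eqref{eq:sud} holds for $\epsilon$ whenever $g=O(\sqrt n)$.
\end{theo}

\begin{proof}
Take $\cK=\C^d\otimes\cA$. A semistandard tableau is determined by how often each letter occurs in each row, so $\dim\cK\le d\,n^{d^2}$. By the Pieri rule, every diagram $\lambda'$ occurring in $\cK$ contains $\lambda$. Its top two rows thus begin with $\lfloor\lambda_2/2\rfloor$ disjoint $2\times2$ squares. Fill these from left to right with consecutive numbers, which can be done in two ways per square, and complete the result to a standard tableau. This shows $r_{\lambda'}\ge2^{\lfloor\lambda_2/2\rfloor}$. Since $\lambda_2\ge(n-1-\lambda_1)/(d-1)=\Omega(n)$, we get $\E\delta^2=e^{-\Omega(n)}$. Eq.~\eqref{eq:reduce} therefore applies to both decoders, with $Q=R\otimes M$ in Lemma~\ref{lem:conc}.

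Let $O_i$ be a one-qudit operator $O$ acting on site $i$. Swaps are symmetric, so $\E V^\dagger O_iV$ is the same for all $i$. The sum $\sum_iO_i$ is a linear combination of the identity and generators of $SU(d)$, so it commutes with $V$. Hence
\begin{equation}\label{eq:noether}
\E\,V^\dagger O_1V=\frac1n\sum_{i=1}^nO_i .
\end{equation}
On average, then, the erased qudit is a uniformly random one of the $n$ input qudits.

Fix $\psi$, restrict $R$ to the support of $\psi^R$, and put $\Delta=\psi-\psi^R\otimes I/d$. Expanding the square gives
\begin{equation}\label{eq:trace}
\Tr\big[\Delta^2\big((\psi^R)^{-1}\otimes I\big)\big]=\operatorname{rank}\psi^R-\frac2d+\frac1d\le\frac{d^2-1}{d}.
\end{equation}

(i) Each qudit of the invariant state $\rho_\lambda$ is maximally mixed, so
\begin{equation}
\bar\cC(\psi)=\frac1n\psi+\frac{n-1}{n}\,\psi^R\otimes\frac Id .
\end{equation}
Take $\zeta=I/d$. The states $\bar\cC(\psi)$ and $\psi^R\otimes\zeta$ differ by $\Delta/n$, and both dominate $\mu=\frac{n-1}n\psi^R\otimes I/d$. Lemma~\ref{lem:bures} and Eq.~\eqref{eq:trace} give
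\begin{equation}
B\big(\bar\cC(\psi),\psi^R\otimes\zeta\big)^2\le\frac{d^2-1}{4n(n-1)},
\end{equation}
which proves (i).

(ii) Let $\omega_i$ be the joint state of the $i$-th ancilla qudit and $M$, and let $\omega$ be the average of the $\omega_i$. Both marginals of $\omega_i$ are maximally mixed. Eq.~\eqref{eq:noether} now gives
\begin{equation}
\bar\cC(\psi)=\frac1n\,\psi\otimes\frac Il+\frac{n-1}{n}\,\psi^R\otimes\omega .
\end{equation}
Write $\omega=(I+X)/(dl)$, so that $\Tr_MX=0$. Choose $\cA$ to be the product of $\lambda_d$ singlets, each on $d$ qudits, with an irreducible subspace of shape $(\lambda_1-\lambda_d,\dots,\lambda_{d-1}-\lambda_d,0)$. The singlets occupy a fraction $\theta=d\lambda_d/(n-1)$ of the ancilla, and for their qudits $\omega_i=I/(dl)$. For the other qudits $0\le\omega_i\le d^2I/(dl)$, because $I/(dl)$ is the average of $\omega_i$ over conjugation by the $d^2$ generalized Pauli operators. Thus $I+X\ge\theta I$ and $\|X\|_\infty\le d^2(1-\theta)$. The identity $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$ then yields
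\begin{equation}\label{eq:kappa}
\frac1{l^2}\Tr_M\omega^{-1}\le d\kappa I,\qquad\kappa=1+\frac{d^4(1-\theta)^2}{\theta}.
\end{equation}
Take $\zeta=\frac1n\frac I{dl}+\frac{n-1}n\omega$. The states $\bar\cC(\psi)$ and $\psi^R\otimes\zeta$ differ by $\Delta\otimes I/(nl)$, and both dominate $\mu=\frac{n-1}n\psi^R\otimes\omega$. Lemma~\ref{lem:bures} with Eqs.~\eqref{eq:trace} and~\eqref{eq:kappa} gives
\begin{equation}
B\big(\bar\cC(\psi),\psi^R\otimes\zeta\big)^2\le\frac{(d^2-1)\kappa}{4n(n-1)}.
\end{equation}
Finally, $\theta=\Omega(1)$ and $1-\theta\le dg/(n-1)$, so $\kappa=1+O(g^2/n^2)$.
\end{proof}

\subsection{Comparison with earlier bounds}

Part (i) is the inequality that the argument of Ref.~\cite{kongliu} addresses, under the same hypothesis. Part (ii) shows that the code reaches the optimal order $1/n$ of Ref.~\cite{faist} without assistance whenever $\lambda_d=\Omega(n)$. The theorems of Ref.~\cite{kongliu} assert Eq.~\eqref{eq:sud} for $\epsilon$ itself, assuming only $n-\lambda_1=\Omega(n)$. The next result, proved in the Appendix, shows that this goes too far.

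\begin{prop}\label{prop:converse}
Suppose $n-\lambda_1=\Omega(n)$, and put $g=\lambda_1-\lambda_d$. Against the erasure of one given qudit, the $(n;\lambda)$-$SU(d)$ random code typically satisfies
\begin{equation}
\epsilon_\choi\ge\frac{\sqrt{d^2-1}}{2n}\left(1+\frac{g^2}{4(d+1)n^2}\right)-O(n^{-2}).
\end{equation}
If moreover $\lambda_d=0$, then typically $\epsilon_\choi=\Omega(n^{-1/2})$.
\end{prop}

Among these diagrams, Eq.~\eqref{eq:sud} therefore holds for $\epsilon_\choi$, or for $\epsilon_\worst$, if and only if $g=O(\sqrt n)$. For $d=3$ and $\lambda=(m,m,0)$, even the order $1/n$ fails. The reason is that $M$ records the orientation of the ancilla. This lets the environment pick out a direction in $\C^3$ that the ancilla leaves empty, and any excitation it finds in that direction must come from the logical qudit.

\section{Discussion and outlook}
\label{sec:disc}

The random unitary entered our proofs only through the means and variances of the matrix elements in Lemma~\ref{lem:conc}. The results consequently hold for exact symmetric 2-designs too, as observed in Ref.~\cite{kongliu} for the original argument. Any other ensemble would serve as well if it has the same first moments and exponentially small variances on the code space, with an exponent that beats the factor $d^{2t}\dim\cK$.

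Two questions seem approachable with the same tools. One is to treat $SU(d)$ codes with growing numbers of logical qudits and erasures. Lemma~\ref{lem:conc} is not tied to a single erasure, but the bit-by-bit comparison behind Eq.~\eqref{eq:u1main} needs a noncommutative substitute. The other is to determine the unassisted error when $0<\lambda_d=o(n)$, between the $1/n$ behavior of Thm.~\ref{thm:sud} and the $n^{-1/2}$ lower bound of Prop.~\ref{prop:converse}.

\appendix

\section{Lower bound for the unassisted decoder}

Here we prove Prop.~\ref{prop:converse}. We first replace the ancilla by a pure state, and then test the average state with one observable. The second step is a finite-difference Cram\'er--Rao argument, in the spirit of Refs.~\cite{kubica,zhou}.

\subsection{Reduction to a pure ancilla}

Let $|v\>\in\cA$ be a unit highest-weight vector. By Schur's lemma, $\rho_\lambda$ is the uniform mixture of the states $U^{\otimes(n-1)}|v\>$ over $U\in SU(d)$. For a fixed $V$ and decoder, the squared Choi fidelity is affine in the ancilla state, so its maximum over decoders is convex. The code with ancilla $U^{\otimes(n-1)}|v\>$ differs from the code with ancilla $|v\>$ only by $U^\dagger$ on the input and $U^{\otimes n}$ on the output, so the two have equal Choi errors. Hence, for every $V$, $\epsilon_\choi$ is at least the Choi error of the isometric code with ancilla $|v\>$.

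The vector $|v\>$ is a superposition of strings in which each letter $i$ occurs $\lambda_i$ times. Put $p_i=\lambda_i/(n-1)$. By Eq.~\eqref{eq:noether}, the average complementary channel of the isometric code sends $\phi$ to
\begin{equation}
\rho=\frac1n\phi+\frac{n-1}{n}\,\frac Id\otimes\diag(p).
\end{equation}
Let $\sigma$ minimize $B(\rho,\sigma)$ among states of the form $\frac Id\otimes\zeta$, and let $b$ be the minimum. Lemma~\ref{lem:conc} applies with the same $\cK$ as in Thm.~\ref{thm:sud}. Together with Eqs.~\eqref{eq:dist} and~\eqref{eq:bo}, it gives
\begin{equation}
\epsilon_\choi\ge b\sqrt{1-b^2/4}-\delta,\qquad\E\delta=e^{-\Omega(n)}.
\end{equation}
The first term increases with $b\in[0,\sqrt2]$, so it suffices to prove both lower bounds for $b$.

\subsection{Testing the average state}

Put $y_i=p_i-1/d$ and $\nu=\sum_iy_i^2$, so that $g^2/(2n^2)\le\nu<1$. On the reference and the erased qudit, define
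\begin{equation}
Z=\sum_{i\ne j}|ii\>\<jj|+\sum_i(1-y_i)\Big(|i\>\<i|-\frac Id\Big)\otimes|i\>\<i| .
\end{equation}
This operator is Hermitian, with $\|Z\|_\infty=O(1)$ and $\Tr_RZ=0$. Hence $\Tr Z\sigma=0$. Using $\sum_iy_i=0$, we find
\begin{align}
\Tr Z\rho&=\frac1n\Tr Z\phi=\frac{d^2-1}{dn},\\
\Tr Z^2\rho&=\frac{d-1}{d^2}\Big(d+\sum_ip_i(1-y_i)^2\Big)+O(n^{-1})\nonumber\\
&\le\frac{d^2-1}{d^2}\Big(1-\frac\nu{d+1}\Big)+O(n^{-1}).
\end{align}
The last step uses $\sum_ip_iy_i=\nu$ and $\sum_ip_iy_i^2\le\nu$.

By Uhlmann's theorem, there are purifications $|\rho\>$ and $|\sigma\>=|\rho\>-|\xi\>$ with $\|\xi\|=b$. Expanding $\<\sigma|Z|\sigma\>=0$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\Tr Z\rho\le2b\sqrt{\Tr Z^2\rho}+\|Z\|_\infty b^2 .
\end{equation}
If $b\le d/n$, the last term is $O(n^{-2})$, and so
\begin{equation}
b\ge\frac{\sqrt{d^2-1}}{2n}\Big(1+\frac{\nu}{2(d+1)}\Big)-O(n^{-2}).
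\end{equation}
If $b>d/n$, this inequality holds trivially. Since $\nu\ge g^2/(2n^2)$, the first claim follows.

Now suppose $\lambda_d=0$, and measure both qudits in the standard basis. The outcomes $(d,d)$ and $(1,d)$ have probabilities $1/(dn)$ and $0$ under $\rho$. Under $\sigma$ they have a common probability, say $u^2$. Measurement does not increase $B$, so
\begin{equation}
b^2\ge\Big(\frac1{\sqrt{dn}}-u\Big)^2+u^2\ge\frac1{2dn}.
\end{equation}
This proves the second claim.\hfill$\square$

\end{document}
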